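\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf A Square-Root Limit on Relaxing Monotonicity When Apportioning Causal Responsibility among Many Risk Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under no confounding and monotonicity, a balanced apportionment rule makes average causal responsibility point-identified. This paper determines how far monotonicity can be relaxed with $K$ binary risk factors. We let the proportion of non-monotone individuals be at most $\eps$ times the risk under full exposure. We consider all rules that, for monotone types, divide an exposure-induced outcome fully among the active factors, and we judge a rule by the width of its sharp bounds, in the worst case over observed risks and groups of factors. The least achievable width has order $\min(1,\lambda)$, where $\lambda=\eps\sqrt K$. As $\lambda\to0$, the Shapley rule is optimal including the constant. Among balanced rules, the least width tends to $2\Phi(\pi\lambda/2)-1$ as $K\to\infty$ with $\lambda$ fixed. Without balance, it falls short of one by order $\lambda^{-2}\log\lambda$, provided that $\lambda\ge2$ and $\eps\le\min(1/8,1/\log\lambda)$. Thus a vanishing proportion of violators can make the worst-case bounds of every such rule almost uninformative, and for fixed $\lambda\ge4$ and large $K$ no balanced rule is optimal.
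\end{abstract}

\noindent\textit{Keywords:} Causal responsibility; Causes of effects; Minimax lower bound; Monotonicity; Partial identification; Shapley value.

\section{Introduction}

When a harm follows several exposures, the share of responsibility due to each depends on the victim's causal type, which is never observed. \citet{luo} showed that the average share can nevertheless be identified. For two binary risk factors, it suffices that there is no confounding, that neither factor ever prevents the outcome, and that the apportionment rule satisfies a balance condition. For a worker with lung cancer, their active-only rule assigns $51.77\%$ to smoking and $45.57\%$ to asbestos. They leave open the extensions to more factors and to weaker forms of monotonicity.

These two extensions interact. Monotonicity is a statement about every individual and every combination of exposures, and data cannot confirm it. With two factors, a few exceptions move the shares only slightly. With many factors, one might hope to retain this stability by choosing the rule well. We show that this is impossible, and we find the rate at which stability is lost.

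Apportioning risk or liability by the value of \citet{shapley} has a long history \citep{cox,ferey}. That it is the only symmetric choice compatible with point identification amounts to a theorem of \citet{dubey}. Sensitivity analysis based on the proportion of violators is also established. \citet{duarte} reviews this literature and computes sharp bounds for a given estimand and given data, whereas we optimize over the estimand. Perturbations of the Shapley value are studied by \citet{yan} and \citet{lin}. The latter work is the closest to ours: it compares linear rules in the Euclidean norm, and its bound for uniform perturbations gives order $\eps K$ for a group comprising half of the factors. Our lower bounds also cover rules that are not linear in the causal type. They draw on the idea that values of large games depend only on nearly representative coalitions \citep{aumann,neyman}. A geometric analogue is the Steiner point of a convex body, whose Lipschitz constant grows as the square root of the dimension and cannot be improved by nonlinear selections \citep{przeslawski}.

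In this paper, we measure the proportion of violators by its ratio $\eps$ to the risk under full exposure. We consider rules that, for monotone types, give nothing to inactive factors and use the background only for doomed individuals. The worst-case width of the sharp bounds on a group's share is then governed by $\lambda=\eps\sqrt K$. Theorem~\ref{thm:order} gives the order of the least width, and Theorem~\ref{thm:small} gives its constant as $\lambda\to0$. Theorem~\ref{thm:bal} gives the whole limiting curve for balanced rules. Theorem~\ref{thm:large} shows that, for large $\lambda$ and suitably small $\eps$, the optimal rate is attained by an unbalanced rule.

For illustration, suppose that two defendants each control $500$ factors. If proportions $x$ and $y$ of their factors are present, let the risk be $4.51\%\times\min(x,y)$. These risks are compatible with monotonicity, under which the Shapley rule gives each defendant one half. If $0.43\%$ of the population may violate monotonicity, the same risks allow either defendant's share to be anywhere from $1/6$ to $5/6$. This holds simultaneously for all symmetric rules in our class.

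\section{Notation and Definitions}

\subsection{Setup and Causal Types}

Let $N=\{1,\dots,K\}$, with $K\ge2$, index binary risk factors that do not affect one another. Let $X\subseteq N$ be the set of factors present, and let $Y_S\in\{0,1\}$ be the potential outcome when exactly the factors in $S$ are present, so that $Y=Y_X$. The causal type $T$ is the function $S\mapsto Y_S$, with distribution $P$. The risks are $\xi_S=P(Y_S=1)$, and we assume $\xi_N>0$.

A type $t$ is \emph{monotone} if $t(S)\le t(S')$ whenever $S\subseteq S'$. A factor is \emph{active} for $t$ if $t$ depends on it. The constant types $0$ and $1$ are \emph{immune} and \emph{doomed}. We write $\cM$ for the set of monotone types with $t(N)=1$.

\begin{assumption}[No Confounding]\label{a:conf}
$X$ is independent of $T$, and $\pr(X=S)>0$ for every $S$.
\end{assumption}

\begin{assumption}[Approximate Monotonicity]\label{a:mono}
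$P(T\text{ is not monotone})\le\eps\,\xi_N$, for a given $\eps\in[0,1]$.
\end{assumption}

Under Assumption~\ref{a:conf}, the data reveal all $2^K$ risks and nothing else about $P$. The factor $\xi_N$ in Assumption~\ref{a:mono} makes $\eps$ invariant to the addition of immune individuals. The model of \citet{luo} has $K=2$ and $\eps=0$.

\subsection{Apportionment Rules}

We condition on the evidence $(X=N,Y=1)$. A \emph{rule} assigns to each type with $t(N)=1$ nonnegative shares $R_0(t),R_1(t),\dots,R_K(t)$ that sum to one, where $R_0$ is the background share. For a group $A\subseteq N$, such as the factors controlled by one defendant, put $R_A(t)=\sum_{i\in A}R_i(t)$. Its average causal responsibility is
\[
R_A(P)=E\{R_A(T)\mid Y_N=1\}.
\]

\begin{assumption}[Proper Rule]\label{a:rule}
For every $t\in\cM$, inactive factors receive zero and $R_0(t)=t(\emptyset)$.
\end{assumption}

Some such condition is needed, since a rule that ignores the type is always identified. Assumption~\ref{a:rule} requires neither symmetry nor linearity, and it places no restriction on non-monotone types.

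\begin{example}[Three Proper Rules]\label{ex:rules}
Let $t\in\cM$ not be doomed. The \emph{active-only rule} $R^{\rm act}$ divides responsibility equally among the active factors. The \emph{Shapley rule} $R^{\Sh}$ adds the factors in uniformly random order and gives each its probability of being the one that triggers the outcome. The \emph{hybrid rule} is $R^{\rm hyb}=(R^{\rm act}+R^{\Sh})/2$. For $K=2$, all three agree on $\cM$ with the active-only rule of \citet{luo}. On non-monotone types we let them give $1/K$ to each factor. Any other convention changes $R_A(P)$ by at most $\eps$.
\end{example}

\subsection{Width of the Sharp Bounds}

The \emph{width} of a rule is
\[
W(R,\eps)=\sup\{R_A(P)-R_A(P')\},
\]
where the supremum is over groups $A$ and over pairs $P,P'$ that satisfy Assumption~\ref{a:mono} and have the same risks. It is the greatest possible length of the sharp bounds on a group's responsibility.

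A proper rule is \emph{balanced} if $W(R,0)=0$, that is, if it gives point identification under exact monotonicity. For $K=2$, this is the dual-exposure balance condition of \citet{luo}. Define
\[
W_K(\eps)=\inf_{R\text{ proper}}W(R,\eps),\qquad
W_K^{\rm bal}(\eps)=\inf_{R\text{ balanced}}W(R,\eps),\qquad
\lambda=\eps\sqrt K.
\]
Below, $\eps>0$ unless stated otherwise, and $\phi$ and $\Phi$ denote the standard normal density and distribution function.

\section{Lower Bounds for All Proper Rules}

Our first result rests on a family of types on which all symmetric proper rules agree.

\begin{example}[Block Mechanisms]\label{ex:block}
Let $A$ and $B$ be disjoint groups of $(m-1)b$ factors each. Partition $A$ at random into $m-1$ blocks of size $b$, and draw one more block of size $b$ at random from $B$. Draw $r$ uniformly from $\{1,\dots,b\}$. The outcome occurs if and only if at least $r$ factors are present in every block. Let $Q$ be the distribution of this type, and define $Q'$ by exchanging $A$ and $B$.
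\end{example}

The $mb$ active factors play identical roles, so a symmetric proper rule gives $A$ the share $1-1/m$ under $Q$ and $1/m$ under $Q'$. However, one large random block represents its group almost as well as $m-1$ blocks do. The risks under $Q$ and $Q'$ are therefore close, and a few violators can make them equal.

\begin{theorem}[Square-Root Threshold]\label{thm:order}
Under Assumptions~\ref{a:conf}--\ref{a:rule}, for all integers $m\ge2$ and $b\ge1$ with $2(m-1)b\le K$,
\begin{equation}\label{eq:block}
W_K(\eps)\ge\Big(1-\frac2m\Big)\min\Big\{1,\ \eps\sqrt{\frac{2b}{\log m}}\Big\}.
\end{equation}
Moreover, for all $K$ and $\eps$,
\[
\min(1,\lambda)/7\le W_K(\eps)\le W(R^{\Sh},\eps)\le\min(1,3\lambda).
\]
\end{theorem}

Theorem~\ref{thm:order} shows that uniformly narrow bounds are attainable if and only if $\eps\sqrt K$ is small. In all our lower bounds, the observed risks increase with exposure, so the data give no sign of a violation. Furthermore, every individual with $Y_N=1$ is monotone, so the treatment of non-monotone types plays no part.

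We next determine the constant. Let $\alpha=|A|/K$, and let $H_s$ be the number of members of $A$ among $s$ factors drawn without replacement. Put
\begin{equation}\label{eq:gamma}
\gamma(A)=\alpha+\sum_{s=1}^{K-1}\frac{K\,E|H_s-\alpha s|}{s(K-s)},\qquad\gamma_K=\max_A\gamma(A).
\end{equation}
For instance, $\gamma_2=3/2$ and $\gamma_3=2$.

\begin{theorem}[Sharp Constant for Small Violations]\label{thm:small}
Under Assumptions~\ref{a:conf}--\ref{a:rule}:

(i) under the Shapley rule, the sharp bounds for a group $A$ have length at most $\gamma(A)\eps$; also $\gamma_K\le3\sqrt K$, and $\gamma_K/\sqrt K\to\sqrt{\pi/2}$ as $K\to\infty$;

(ii) $W_K(\eps)=\gamma_K\eps$ whenever $\eps\le2\cdot3^{-K}$;

(iii) $W_K(\eps)/(\gamma_K\eps)\to1$ as $\lambda\to0$, uniformly in $K$.
\end{theorem}

Thus, throughout the regime in which narrow bounds are possible, no proper rule improves on the Shapley rule to first order. For a single factor $\gamma(\{i\})=2-1/K$, so the deterioration with $K$ concerns groups. It arises because small errors in many individual shares can have the same sign.

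\section{Extension to Larger Violations}

\subsection{The Limiting Width of Balanced Rules}

When $\lambda$ is not small, the linear bound $\gamma_K\eps$ ceases to be sharp. For balanced rules we can give the exact limit.

\begin{theorem}[Limiting Width under Balance]\label{thm:bal}
Under Assumptions~\ref{a:conf}--\ref{a:rule}, if $K\to\infty$ and $\eps\sqrt K\to\lambda\in(0,\infty)$, then
\[
\lim W_K^{\rm bal}(\eps)=\lim W(R^{\Sh},\eps)=2\Phi(\pi\lambda/2)-1.
\]
\end{theorem}

The limit is about $0.31$, $0.57$ and $0.88$ at $\lambda=1/4$, $1/2$ and $1$. Its distance from one is at most $\exp(-\pi^2\lambda^2/8)$.

\subsection{The Optimal Rate without Balance}

The quantity $1-W(R,\eps)$ is the portion of responsibility on which any two populations with the same risks must agree. For balanced rules, its limit decays exponentially in $\lambda^2$. The next result shows that the best possible decay is polynomial.

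\begin{theorem}[Optimal Rate for Large Violations]\label{thm:large}
Under Assumptions~\ref{a:conf}--\ref{a:rule}, if $\lambda\ge2$ and $\eps\le\min(1/8,1/\log\lambda)$, then
\[
10^{-5}\,\frac{\log\lambda}{\lambda^2}\le1-W(R^{\rm hyb},\eps)\le1-W_K(\eps)\le8\,\frac{\log\lambda}{\lambda^2}.
\]
The last inequality requires only $\lambda\ge2$.
\end{theorem}

The last inequality comes from Example~\ref{ex:block}, which is therefore of optimal order, including the logarithm. By Theorems~\ref{thm:bal} and~\ref{thm:large}, for every fixed $\lambda\ge4$ and all large $K$, the hybrid rule has strictly smaller width than every balanced rule. The reason is that a group with a small hybrid share both triggers the outcome rarely and has few active members. Together these properties leave a trace in the risks that a few violators cannot remove. The comparison is structural rather than practical, since both widths are close to one in this regime.

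\section{Numerical Examples}

\subsection{Scenario I: Smoking and Asbestos}

\citet{luo} use the risks $\xi_{00}=0.12\%$, $\xi_{10}=0.95\%$, $\xi_{01}=0.67\%$ and $\xi_{11}=4.51\%$, where the first index is smoking. By Theorem~\ref{thm:small}, their active-only rule, extended as in Example~\ref{ex:rules}, has the least possible width $3\eps/2$ for every $\eps\le2/9$. Under this rule, the share of smoking exceeds that of asbestos by
\[
\frac{\xi_{10}-\xi_{01}-E(Y_{10}-Y_{01};\,T\text{ not monotone})}{\xi_{11}}\ \ge\ \frac{0.28}{4.51}-\eps.
\]
Smoking thus keeps the larger share if fewer than $0.28\%$ of workers violate monotonicity. This value is sharp, because the shares are equal when $0.28\%$ of workers develop cancer only under smoking alone and all others are monotone.

\subsection{Scenario II: Two Defendants with Many Factors}

Let $A$ and $B$ contain $500$ factors each, and let $\xi_S=4.51\%\times\min(x,y)$, where $x$ and $y$ are the proportions of $A$ and $B$ in $S$. Table~\ref{tab:block} applies Example~\ref{ex:block} to these risks, as explained in Section~S3. Its intervals are inner bounds, so the identified sets may be larger.

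\begin{table}[h]
\centering
\caption{Shares of group $A$ compatible with Scenario II under every symmetric proper rule.}
\label{tab:block}
\begin{tabular}{ccccc}
\toprule
Blocks $m$&Block size $b$&$\eps$&Violators in the population&Compatible shares\\
\midrule
3&250&4.7\%&0.21\%&$[1/3,\,2/3]$\\
6&100&9.5\%&0.43\%&$[1/6,\,5/6]$\\
11&50&15.5\%&0.70\%&$[1/11,\,10/11]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

We have shown that identification of group responsibility among $K$ factors is uniformly stable exactly when the relative proportion of violators is small compared with $K^{-1/2}$. Our lower bounds compare two monotone populations whose risks differ by at most $\eps\xi_N$. They therefore also apply when monotonicity is exact but each risk is known only to within $\eps\xi_N/2$.

The results have three limitations. First, they are worst-case statements, and particular risks or restrictions on the mechanisms may give much narrower bounds. Second, they concern proper rules. If a rule may leave up to $\beta$ to the background for non-doomed monotone types, the proof of \eqref{eq:block} gives the same bound multiplied by $1-\beta$; rules that charge inactive factors are not covered. Third, we have not determined the exact limit of $W_K(\lambda/\sqrt K)$ at fixed $\lambda$, nor whether the restriction on $\eps$ in Theorem~\ref{thm:large} can be weakened.

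\section*{Supplementary Material}

Section~S1 gives the common tools. Sections~S2--S6 prove the theorems. Auxiliary notation is local to each section.

\subsection*{S1\quad Reductions}

\emph{Symmetry.} The width is convex in $R$ and invariant under relabelling of the factors. Averaging a rule over all relabellings therefore preserves properness and balance and does not increase its width. In lower bounds we may thus assume that $R$ is symmetric, meaning that relabelling a type relabels its shares. Suppose that a non-doomed $t\in\cM$ depends only on the factors in $D$ and is invariant under a group of permutations acting transitively on $D$. A symmetric proper rule then gives $1/|D|$ to each member of $D$. We call this the \emph{equal-share property}.

\emph{Discarding factors.} A rule for $K+1$ factors induces one for $K$ factors, by making the last factor inactive and moving its share to the background. Hence $W_K$ and $W_K^{\rm bal}$ are nondecreasing in $K$.

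\emph{Level types.} A nonnegative monotone function $f$ on subsets of $N$ equals $\int_0^{f(N)}1\{f>v\}\,dv$. This represents $f$ by a measure of mass $f(N)$ on $\cM$, its \emph{level measure}.

For a signed measure $\nu$ on $\cM$, write $f_\nu(S)=\int t(S)\,d\nu(t)$, and let $M(\nu)$ be the mass of its positive part.

\begin{lemma}\label{lem:main}
For every rule $R$, group $A$ and signed measure $\nu$ on $\cM$ of total mass zero,
\[
\Big|\int R_A\,d\nu\Big|\le W(R,\eps)\max\{M(\nu),\ \|f_\nu\|_\infty/\eps\}.
\]
\end{lemma}

\begin{proof}
By scaling, assume that the maximum is one. Then $\nu=Q-Q'$ for probability distributions on $\cM$ whose risks $f,f'$ differ by at most $\eps$. Put $f^\circ=\max(f,f')$ and $e=(f^\circ-f)/\eps$, so that $0\le e\le1$ and $e(N)=0$. Let $Q_e$ be the distribution of the type $1\{e>V\}$, with $V$ uniform on $(0,1)$, and let
\[
P=(Q+\eps Q_e)/(1+\eps).
\]
This population has risks $f^\circ/(1+\eps)$, and its non-monotone mass is at most $\eps/(1+\eps)=\eps\xi_N$. Given $Y_N=1$, its type distribution is $Q$. Construct $P'$ from $Q'$ in the same way. The two populations have the same risks, and $R_A(P)-R_A(P')=\int R_A\,d\nu$.
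\end{proof}

We also use a standard normal approximation. A hypergeometric variable $H$ with mean $\mu$ and variance $\sigma^2>0$ is distributed as a sum of independent Bernoulli variables. Consequently \citep[see][]{pitman}, there is an absolute constant $C$ such that, for every integer $a$ and $z=(a-\mu)/\sigma$,
\begin{equation}\label{eq:llt}
|\pr(H\le a)-\Phi(z)|+|\sigma\,\pr(H=a)-\phi(z)|\le C/\sigma.
\end{equation}
The variance of $H_s$ is $\sigma_s^2=\alpha(1-\alpha)s(K-s)/(K-1)$.

\subsection*{S2\quad Proof of Theorem~\ref{thm:small}(i) and (ii)}

For any set function $f$, let $\Sh_A(f)$ be the expected sum of the increments of $f$ at the arrivals of members of $A$, when factors arrive in uniformly random order. Counting orders gives $\Sh_A(f)=\sum_Sc_A(S)f(S)$, where $c_A(N)=\alpha=-c_A(\emptyset)$ and
\[
c_A(S)=\binom Ks^{-1}\Big(\frac{|S\cap A|}{s}-\frac{|A\setminus S|}{K-s}\Big)=\binom Ks^{-1}\frac{K(|S\cap A|-\alpha s)}{s(K-s)}\qquad(0<s=|S|<K).
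\]
Thus $\gamma(A)=\sum_{S\ne N}|c_A(S)|$.

(i) The difference $t(N)R_A^{\Sh}(t)-\Sh_A(t)$ is zero for monotone $t$ and equals $-\sum_{S\ne N}c_A(S)t(S)$ otherwise. It lies in a fixed interval $I$ of length $\gamma(A)$ that contains zero. Hence $R_A^{\Sh}(P)\in\Sh_A(\xi)/\xi_N+\eps I$, which is the first claim.

Convexity gives $\sum_{s=1}^{K-1}\{s(K-s)\}^{-1/2}\le\int_0^K\{s(K-s)\}^{-1/2}ds=\pi$. Since $E|H_s-\alpha s|\le\sigma_s$,
\begin{equation}\label{eq:crude}
\gamma(A)\le1+\pi K\sqrt{\alpha(1-\alpha)/(K-1)}\le3\sqrt K.
\end{equation}
Let $K\to\infty$ and $\alpha\to\alpha_0$. If $0<\alpha_0<1$, then $E|H_s-\alpha s|/\sigma_s\to\sqrt{2/\pi}$ whenever $s/K$ has a limit in $(0,1)$. Dominated convergence in \eqref{eq:gamma} gives $\gamma(A)/\sqrt K\to\sqrt{2\pi\alpha_0(1-\alpha_0)}$. By \eqref{eq:crude}, this also holds for $\alpha_0\in\{0,1\}$. The maximum is $\sqrt{\pi/2}$, at $\alpha_0=1/2$.

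(ii) Put $h(S)=\operatorname{sign}c_A(S)$ for $S\ne N$, and $h(N)=0$. M\"obius inversion gives $h=\sum_D\nu_Dt_D$, where $t_D(S)=1\{D\subseteq S\}$ and $|\nu_D|\le2^{|D|}$. The measure $\nu$ has total mass $h(N)=0$, and $M(\nu)\le3^K/2$. Every symmetric proper rule agrees with the Shapley rule on each $t_D$, so $\int R_A\,d\nu=\Sh_A(h)=\gamma(A)$. For $\eps\le2\cdot3^{-K}$, Lemma~\ref{lem:main} gives $W(R,\eps)\ge\gamma(A)\eps$. Maximize over $A$ and use (i). \qed

\subsection*{S3\quad Proof of Theorem~\ref{thm:order}}

Take $Q$ and $Q'$ from Example~\ref{ex:block}. By the equal-share property, $\int R_A\,d(Q-Q')=1-2/m$.

Fix $S$, and let $x$ and $y$ be the proportions of $A$ and $B$ in $S$. Let $V_j$ be the proportion of block $j$ in $S$. Averaging over $r$ shows that the risk at $S$ is $E\min_jV_j$. Under both distributions, $\min_jEV_j=\min(x,y)$. The bound of \citet{hoeffding} for sampling without replacement gives $E\exp\{u(EV_j-V_j)\}\le\exp\{u^2/(8b)\}$. By Jensen's inequality and summation over $j$,
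\[
E\max_j(EV_j-V_j)\le\inf_{u>0}\Big(\frac{\log m}{u}+\frac{u}{8b}\Big)=\sqrt{\frac{\log m}{2b}}=:d.
\]
Both risks therefore lie in $[\min(x,y)-d,\ \min(x,y)]$, and Lemma~\ref{lem:main} yields \eqref{eq:block}.

For $K\ge4$, take $m=3$ and $b=\lfloor K/4\rfloor\ge K/8$. Then $d\le2.1/\sqrt K$, so $W_K(\eps)\ge\min(1,\lambda)/7$. For $K\le3$, Lemma~\ref{lem:main} applied to the types $t_{\{1\}}$ and $t_{\{2\}}$ gives $W_K(\eps)\ge\eps\ge\lambda/\sqrt3$. The upper bound is Theorem~\ref{thm:small}(i). \qed

\medskip
When $\eps\ge d$, the construction in Lemma~\ref{lem:main} also works with $f^\circ=\min(x,y)$. Adding immune individuals scales $\xi_N$ down to $4.51\%$, and mixing the two populations gives all intermediate shares. This yields Table~\ref{tab:block}.

\subsection*{S4\quad Proof of Theorem~\ref{thm:small}(iii)}

Part (ii) covers sequences with bounded $K$. By part (i) and Section~S1, it remains to consider a sequence of symmetric proper rules with $K\to\infty$ through multiples of four, $\lambda\to0$ and $W(R,\eps)/\lambda\to\kappa<\infty$. We must show that $\kappa\ge\sqrt{\pi/2}$. We extract a linear functional from the rules, determine it from symmetry up to a scalar, and find the scalar from a three-block mechanism.

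Split $N$ into halves $A$ and $B$ of size $n$. For a set $S$, let $x$ and $y$ be the proportions of $A$ and $B$ in $S$, and put
\[
p=\frac{x+y}2,\qquad z=\frac{\sqrt K(x-y)}{2\sqrt{p(1-p)}},
\]
with $z=0$ when $p\in\{0,1\}$. To prove convergence uniformly in $S$, it suffices to consider sequences of sets along which $x$, $y$ and $z$ converge, the last in $[-\infty,\infty]$.

\emph{Step 1: a linear functional.} Give uniformly bounded sequences of set functions the seminorm $\|h\|=\limsup\|h\|_\infty$. Let $\mathcal V$ be the subspace of sequences of the form $h=\sqrt Kf_\nu$, where each $\nu$ has total mass zero and $M(\nu)$ stays bounded. Define $\ell(h)$ by applying a fixed Banach limit to $\int R_A\,d\nu$. Lemma~\ref{lem:main} gives
\[
\Big|\int R_A\,d\nu\Big|\le W(R,\eps)M(\nu)+\frac{W(R,\eps)}\lambda\|h\|_\infty,
\]
and $W(R,\eps)\to0$. Hence $\ell(h)$ does not depend on the choice of $\nu$, and
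\begin{equation}\label{eq:norm}
|\ell(h)|\le\kappa\|h\|.
\end{equation}
Extend the linear functional $\ell$ by continuity to the closure $\overline{\mathcal V}$.

Suppose that $h(N)=0$ and that adding one factor changes $h$ by at most $C/\sqrt K$. Then $C(1+p)+h/\sqrt K$ and $C(1+p)$ are nonnegative and monotone. The difference $\nu$ of their level measures has total mass zero, $h=\sqrt Kf_\nu$ and $M(\nu)\le2C$. This has two consequences.

First, if $k(x,y)$ is Lipschitz with $k(1,1)=0$, we may take $C=O(K^{-1/2})$, so $\ell(k)=0$. By continuity, the same holds for every continuous $k$ with $k(1,1)=0$.

Second, fix a smooth function $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. Near its support, adding a factor changes $z$ by $O(K^{-1/2})$. Thus $\chi(p)g(z)\in\mathcal V$ for bounded Lipschitz $g$, and $\chi(p)g(z)\in\overline{\mathcal V}$ for all $g\in C[-\infty,\infty]$. By the Riesz representation theorem, there is a finite signed measure $\mu$ on $[-\infty,\infty]$ with $\ell\{\chi(p)g(z)\}=\int g\,d\mu$ for these $g$.

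\emph{Step 2: symmetry.} Let $\rho\in(0,1)$ or $\rho=-1$, and put $r=\lfloor(1-\rho)n/2\rfloor$. Let $\tau$ exchange $r$ uniformly chosen members of $A$ with $r$ independently and uniformly chosen members of $B$. For $h=\chi(p)g(z)=\sqrt Kf_\nu$, with $g\in C[-\infty,\infty]$ Lipschitz, put $h^\rho(S)=Eh(\tau S)$. Then $h^\rho\in\mathcal V$, and symmetry gives
\[
ER_A(t\circ\tau)=(1-r/n)R_A(t)+(r/n)R_B(t).
\]
By properness, $\int(R_A+R_B)\,d\nu=-f_\nu(\emptyset)=0$. Therefore $\ell(h^\rho)=\rho\,\ell(h)$.

The exchange preserves $p$. It subtracts $2(G_1-G_2)/n$ from $x-y$, where $G_1$ and $G_2$ are independent hypergeometric variables with means $rx$ and $ry$. On the support of $\chi$, the variable $z(\tau S)$ thus has mean $(1-2r/n)z$ and bounded variance. If $z$ has a finite limit, then $z(\tau S)$ is asymptotically normal with variance $1-\rho^2$. Hence, uniformly in $S$,
\[
h^\rho=\chi(p)\,O_\rho g(z)+o(1),\qquad O_\rho g(z)=Eg\big(\rho z+\sqrt{1-\rho^2}\,Z\big),
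\]
where $Z$ is standard normal. It follows that $\mu O_\rho=\rho\mu$ as measures.

For $0<\rho<1$, the kernel $O_\rho$ preserves the real line and fixes $\pm\infty$, so $\mu$ has no mass at $\pm\infty$. Its Fourier transform then satisfies $\hat\mu(\rho u)e^{-(1-\rho^2)u^2/2}=\rho\hat\mu(u)$. Thus $\hat\mu(u)e^{u^2/2}$ is positively homogeneous of degree one and odd, and hence linear. We conclude that $\mu(dz)=c\,z\phi(z)\,dz$ for a real constant $c$.

\emph{Step 3: the constant.} Put $F(u)=\int_0^u\chi(s)\{2s(1-s)\}^{-1/2}ds$. Split each of $A$ and $B$ independently at random into two equal blocks, and write $x\pm U$ and $y\pm V$ for the proportions of these blocks in $S$. Let $\nu$ be the expected difference between the level measures of
\[
F\{\min(x+U,x-U,y+V)\}\quad\text{and}\quad F\{\min(x+U,y+V,y-V)\}.
\]
Both measures have mass $F(1)$. By the equal-share property, their types give $A$ the shares $2/3$ and $1/3$, respectively. So $\int R_A\,d\nu=F(1)/3$.

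Let $h=\sqrt Kf_\nu$ and $w=\min(x,y)$. The variances of $U$ and $V$ are $x(1-x)/(n-1)$ and $y(1-y)/(n-1)$. Both minima are within $|U|+|V|$ of $w$, so Taylor's theorem gives
\[
h=\sqrt KF'(w)\,E\{\min(x-|U|,y+V)-\min(x+U,y-|V|)\}+O(K^{-1/2}).
\]
In particular, $h\in\mathcal V$. Apply the central limit theorem to $\sqrt KU$ and $\sqrt KV$, whose second moments are bounded. Uniformly in $S$, we obtain $h=\chi(w)g_0(z)+o(1)$, where
\[
g_0(z)=E\{\min(\sqrt2z-|Z_1|,Z_2)-\min(\sqrt2z+Z_1,-|Z_2|)\},\qquad g_0(\pm\infty)=\pm\sqrt{2/\pi},
\]
and $Z_1,Z_2$ are independent standard normal variables. The infinite limits are included because the difference of minima equals $V+|V|$ with probability tending to one if $z\to\infty$, and $-U-|U|$ if $z\to-\infty$.

Since $|\chi(w)-\chi(p)|=O(|z|/\sqrt K)$, it follows that, uniformly in $S$,
\[
h=\chi(p)g_0(z)+k(x,y)+o(1),\qquad k(x,y)=\sqrt{2/\pi}\,\operatorname{sign}(x-y)\{\chi(w)-\chi(p)\}.
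\]
The function $k$ is continuous and $k(1,1)=0$, so $\ell(k)=0$. Therefore $F(1)/3=c\,E\{Zg_0(Z)\}$. Gaussian integration by parts gives
\[
E\{Zg_0(Z)\}=Eg_0'(Z)=\sqrt2\,\{\pr(\sqrt3Z<|Z_1|)-\pr(\sqrt3Z<-|Z_1|)\}=\sqrt2/3.
\]
Hence $c=\frac12\int_0^1\chi(s)\{s(1-s)\}^{-1/2}ds$. By \eqref{eq:norm}, $\kappa$ is at least the total variation of $\mu$, which is $c\sqrt{2/\pi}$. Letting $\chi$ increase to one gives $c\to\pi/2$, and so $\kappa\ge\sqrt{\pi/2}$. \qed

\subsection*{S5\quad Proof of Theorem~\ref{thm:bal}}

Put $z_0=\pi\lambda/2$. The Shapley rule is balanced by Section~S2. It suffices to bound $W_K^{\rm bal}$ from below and $W(R^{\Sh},\eps)$ from above.

\emph{Lower bound.} We may assume that $K=2n$ and that $R$ is symmetric and balanced. We first recall the argument of \citet{dubey}. For $t,t'\in\cM$, the equal mixture of $t$ and $t'$ has the same risks as that of $t\vee t'$ and $t\wedge t'$. Hence $R(t\vee t')=R(t)+R(t')-R(t\wedge t')$. Since $R=R^{\Sh}$ on the types $t_D$, induction on the number of minimal sets with $t(S)=1$ gives $R=R^{\Sh}$ on $\cM$.

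Let $A,B,x,y$ be as in Section~S4. Put $\theta(u)=(2/\pi)\arcsin\sqrt u$ and
\[
f=\operatorname{median}\{\theta(y)-\eps,\ \theta(x),\ \theta(y)+\eps\},\qquad f'=\theta(y).
\]
Both functions are nonnegative and monotone, both equal one at $N$, and they differ by at most $\eps$. As $\Sh_A(f')=0$, Lemma~\ref{lem:main} applied to their level measures gives $W(R,\eps)\ge\Sh_A(f)$.

Let $B_a$ count the members of $B$ that precede the $(a+1)$th member of $A$ in a random order. Then
\[
\Sh_A(f)\ge\sum_{a=0}^{n-1}\Big\{\theta\Big(\frac{a+1}n\Big)-\theta\Big(\frac an\Big)\Big\}\,\pr\Big\{\Big|\theta\Big(\frac{B_a}n\Big)-\theta\Big(\frac{a'}n\Big)\Big|\le\eps\text{ for }a'=a,a+1\Big\}.
\]
The variable $B_a$ is binomial with $n$ trials and a $\mathrm{Beta}(a+1,n-a)$ success probability. If $a/n\to u\in(0,1)$, then $\sqrt K(B_a-a)/n$ is asymptotically normal with mean zero and variance $4u(1-u)$. Since $\theta'(u)=\pi^{-1}\{u(1-u)\}^{-1/2}$, the displayed probability tends to $2\Phi(z_0)-1$. Fatou's lemma gives the lower bound.

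\emph{Upper bound.} Consider any sequence of groups $A$, with complements $B$, and pass to a subsequence on which $\alpha\to\alpha_0$. If $\alpha_0\in\{0,1\}$, then $\eps\gamma(A)\to0$ by \eqref{eq:crude}. So assume $0<\alpha_0<1$. We split $\Sh_A$ into a part that is small on all types and a part that is controlled by monotonicity.

\emph{Step 1: truncation.} Let $\bar t(a,b)$ be the average of $t$ over sets with $a$ members in $A$ and $b$ in $B$. Then
\[
\Sh_A(t)=\sum_{a,b}w(a,b)\{\bar t(a+1,b)-\bar t(a,b)\},\qquad
w(a,b)=\pr(B_a=b)=\frac{\binom{a+b}b\binom{K-1-a-b}{|B|-b}}{\binom K{|B|}},
\]
where $0\le a<|A|$ and $0\le b\le|B|$. Given caps $k_b\ge0$, define $G(t)$ by replacing $w(a,b)$ with $\min\{w(a,b),k_b\}$. For fixed $b$, the weight $w(a,b)$ is log-concave in $a$. Its upper level sets are therefore intervals, over which the increments of $\bar t$ telescope. Integrating over levels gives $|G(t)|\le\sum_bk_b$ for every type.

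If $t$ is monotone, then $\bar t$ is monotone and is a mixture of indicators of upper sets in the grid. In each row $b$, such an indicator jumps at most once, at a position $a_b$ that is nonincreasing in $b$. Hence
\[
0\le\Sh_A(t)-G(t)\le\Delta:=\max\sum_b\{w(a_b,b)-k_b\}_+,
\]
where the maximum is over nonincreasing sequences $(a_b)$ indexed by subsets of rows. Now
\[
\xi_NR_A^{\Sh}(P)=G(\xi)+E\{\Sh_A(T)-G(T);\,T\in\cM\}+E\{Y_NR_A^{\Sh}(T)-G(T);\,T\text{ not monotone}\}.
\]
The sharp bounds for $A$ therefore have length at most
\begin{equation}\label{eq:dual}
\Delta+2\eps\sum_bk_b+\eps.
\end{equation}

\emph{Step 2: the caps.} Fix $\eta\in(0,1/2)$, and call row $b$ central if $y=b/|B|$ lies in $[\eta,1-\eta]$. For central rows, put
\[
k_b=\phi(z_0)\,\omega_b,\qquad\omega_b=\alpha\{K\alpha(1-\alpha)y(1-y)\}^{-1/2}.
\]
For the other rows, put $k_b=\max_aw(a,b)$, so that they contribute nothing to $\Delta$. With $s=a+b$,
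\begin{equation}\label{eq:w}
w(a,b)=\pr(H_s=a)\,\frac{|A|-a}{K-s},\qquad\sigma_s^2\ge\tfrac12\alpha(1-\alpha)\min(b,|B|-b).
\end{equation}
By \eqref{eq:llt}, the caps of the noncentral rows sum to $O(\sqrt{\eta K})$, with a constant depending only on $\alpha_0$. Over central rows, $\eps\sum_b\omega_b$ is a Riemann sum with limit at most $\pi\lambda\sqrt{\alpha_0(1-\alpha_0)}\le z_0$. Thus
\begin{equation}\label{eq:caps}
\limsup2\eps\sum_bk_b\le2z_0\phi(z_0)+O(\sqrt\eta).
\end{equation}

\emph{Step 3: the remainder.} Let $\Psi(a,b)=\pr(B_a\ge b)$, which equals $\pr(H_{a+b}\le a)$. The interval $I(a,b)=(\Psi(a,b+1),\Psi(a,b)]$ has length $w(a,b)$. Since $\Psi$ increases in $a$ and decreases in $b$, the intervals $I(a_b,b)$ are disjoint along any nonincreasing sequence $(a_b)$.

In a central row, put $z=(a-\alpha s)/\sigma_s$, and note that $\sigma_s$ has order $\sqrt K$. If $|z|\le K^{1/4}$, then $s/K=y+o(1)$ and $(|A|-a)/(K-s)=\alpha+o(1)$. So \eqref{eq:llt} and \eqref{eq:w} give $w(a,b)=\omega_b\{\phi(z)+o(1)\}$. If $|z|>K^{1/4}$, the same formula holds because $w(a,b)=o(K^{-1/2})$. Also, every $u\in I(a,b)$ equals $\Phi(z)+o(1)$. As $\phi\circ\Phi^{-1}$ is uniformly continuous,
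\[
w(a,b)=\omega_b\{\phi(\Phi^{-1}(u))+o(1)\},
\]
uniformly over central $b$, all $a$ and $u\in I(a,b)$. Write $(w-k_b)_+=\int_{I(a,b)}(1-k_b/w)_+\,du$ and use disjointness to obtain
\[
\limsup\Delta\le\int_0^1\Big\{1-\frac{\phi(z_0)}{\phi(\Phi^{-1}(u))}\Big\}_+du=2\Phi(z_0)-1-2z_0\phi(z_0).
\]
Combine this with \eqref{eq:dual} and \eqref{eq:caps}, and let $\eta\to0$. \qed

\subsection*{S6\quad Proof of Theorem~\ref{thm:large}}

\emph{The last inequality.} Take $m=1+\lfloor\lambda^2/(4\log\lambda)\rfloor$. For $\lambda\ge2$, we have $2\le m\le\lambda^2$ and $2(m-1)\le\lambda^2\le K$. With $b=\lfloor K/(2m-2)\rfloor\ge K/(4m-4)$,
\[
\frac{\log m}{2b}\le\frac{2(m-1)\log m}K\le\eps^2.
\]
So \eqref{eq:block} gives $1-W_K(\eps)\le2/m\le8\lambda^{-2}\log\lambda$.

\emph{The first inequality.} Write $R=R^{\rm hyb}$, fix $A$ with complement $B$, and put
\[
\delta=8\eps,\qquad L=\log(\delta^2K),\qquad\Gamma=2K(8\delta^3+27\delta^2/L).
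\]
Since $L\ge2\log\lambda$ and $\eps\log\lambda\le1$, we have $1\le\Gamma\le9920\,\lambda^2/\log\lambda$. We construct a linear functional $J$ of the type such that
\begin{equation}\label{eq:J}
|J(t)|\le\frac{2+\delta}\delta\ \text{ for all }t;\qquad J(t)\le\Gamma R_A(t),\quad1-J(t)\le\Gamma\{1-R_A(t)\}\ \text{ for }t\in\cM.
\end{equation}

\emph{Step 1: the functional.} Let $\psi(u)=(1-|u|)_+$, and let $U_1,\dots,U_K$ be independent with density $g=3\psi^2/2$. Define
\[
F_t(u,v)=E\,t\big(\{i\in A:U_i\le u\}\cup\{i\in B:U_i\le v\}\big),\qquad J(t)=\frac1\delta\int\{F_t(v+\delta,v)-F_t(v,v)\}\,dv.
\]
The integrand vanishes outside $(-1-\delta,1)$, which gives the first part of \eqref{eq:J}. Constant types have $J=0$, so the rest of \eqref{eq:J} holds for the doomed type.

For any other $t\in\cM$, let members of $A$ arrive at times $U_i-h$ and members of $B$ at times $U_i$. The probability that a member of $A$ triggers the outcome is $q(h)=\int\partial_1F_t(v+h,v)\,dv$. Therefore
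\[
J(t)=\delta^{-1}\int_0^\delta q(h)\,dh,\qquad q(0)=R_A^{\Sh}(t).
\]

\emph{Step 2: change of measure.} Let $g_h$ and $\psi_h$ be the translates of $g$ and $\psi$ by a distance $h\le\delta$, in either direction. Put
\[
\zeta=\int(g_h-4g)_+,\qquad\tilde g=\min(g_h,4g)+\zeta g.
\]
Then $\tilde g$ is a density within total variation distance $\zeta$ of $g_h$. Since $\psi$ is $1$-Lipschitz, $g_h>4g$ implies $\psi_h<2h$. Hence $\zeta\le3\int_0^{2h}s^2\,ds=8h^3$. Bounding relative entropy by the chi-squared divergence, and using $|\min(r,2)^2-1|\le3|r-1|$ for $r\ge0$, we get
\[
\mathrm{KL}(\tilde g\,\|\,g)\le\operatorname{var}_g\{\min(g_h/g,4)\}\le\frac{27}2\int_{-1}^1(\psi_h-\psi)^2\le27h^2.
\]

Suppose that $t$ has $a$ active factors in $A$. Only the arrival times of active factors affect the trigger. Replacing the $a$ shifted densities by $\tilde g$ thus changes $q(h)$ by at most $8a\delta^3$. For an event $D$ and laws $\tilde\Pi$ and $\Pi$, the entropy inequality gives
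\[
L\,\tilde\Pi(D)\le\mathrm{KL}(\tilde\Pi\,\|\,\Pi)+\log E_\Pi e^{L1_D}\le\mathrm{KL}(\tilde\Pi\,\|\,\Pi)+e^L\,\Pi(D).
\]
Apply this to the event that $A$ triggers the outcome, with $\Pi$ the unshifted law. As $a\le KR_A^{\rm act}(t)$ and $e^L=\delta^2K$,
\[
q(h)\le a\Big(8\delta^3+\frac{27\delta^2}L\Big)+\frac{\delta^2K}LR_A^{\Sh}(t)\le\Gamma R_A(t).
\]
Advancing $A$ by $h$ produces the same order as delaying $B$ by $h$. The same argument therefore gives $1-q(h)\le\Gamma R_B(t)=\Gamma\{1-R_A(t)\}$. Averaging over $h$ proves \eqref{eq:J}.

\emph{Step 3: two populations.} Let $P$ and $P'$ satisfy Assumption~\ref{a:mono} and have the same risks. Write $\langle f\rangle=E_P\{f(T);T\in\cM\}/\xi_N$, and define $\langle f\rangle'$ from $P'$. Then $\langle1\rangle\ge1-\eps$. By linearity, both $\langle J\rangle$ and $\langle J\rangle'$ are within $\eps(2+\delta)/\delta$ of $J(\xi)/\xi_N$. By \eqref{eq:J},
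\[
\Gamma\{1-R_A(P)+R_A(P')\}\ge\langle1-J\rangle+\langle J\rangle'\ge1-\eps-\frac{2\eps(2+\delta)}\delta=\frac12-3\eps\ge\frac18.
\]
Hence $1-W(R^{\rm hyb},\eps)\ge1/(8\Gamma)\ge10^{-5}\lambda^{-2}\log\lambda$. \qed

\end{document}
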